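\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\tr}{\mathsf{T}}

\title{No-Regret Learnability on Polyhedra:\\ How Late Can the Square-Root Rate Set In?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flajolet and Jaillet proved that an online game with piecewise linear losses on a polyhedron is either trivial or has minimax regret $R_T=\Omega(\sqrt T)$. Their argument leaves the constant unspecified. Since a game is trivial exactly when its one-round regret $R_1$ vanishes, we ask for the best lower bound on $R_T/R_1$ that holds whatever the opponent's set of moves. For online shortest paths in the $n\times n$ grid, we show that the answer is $\Theta(\log T+\sqrt T/n^{\Theta(\log n)})$. In particular, there are two cost vectors for which $R_1\ge 1/4$ and yet the regret stays logarithmic for $n^{\Omega(\log n)}$ rounds. They come from a projection of the path polytope onto evenly spaced points of a parabola. The longest possible delay is polynomial for spanning trees and at least exponential for general polyhedra. The logarithmic term needs no geometric assumption: uniformly over all convex games in all dimensions, $R_T\ge(\frac12-o(1))R_1\ln T$, and the constant $\frac12$ is optimal.
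\end{abstract}

\section{Introduction}

An online convex game $(\ell,\Z,\F)$ is played over $T$ rounds. In round $t$ the player selects $f_t\in\F$, the opponent answers with $z_t\in\Z$, and the player observes $z_t$ and pays $\ell(z_t,f_t)$. The value of the game is the minimax regret
\[
R_T=\inf_{f_1\in\F}\sup_{z_1\in\Z}\cdots\inf_{f_T\in\F}\sup_{z_T\in\Z}
\Big[\sum_{t=1}^T\ell(z_t,f_t)-\min_{f\in\F}\sum_{t=1}^T\ell(z_t,f)\Big].
\]
All games below satisfy the following assumption.

\begin{assumption}
$\F\subset\mathbb R^d$ is non-empty, convex and compact, and $\Z$ is non-empty and compact. The loss $\ell$ is bounded, and $\ell(z,\cdot)$ is convex and continuous for each $z$.
\end{assumption}

A game is \emph{trivial} if one decision minimizes $\ell(z,\cdot)$ for all $z$ at once. Flajolet and Jaillet \cite[Theorems 2 and 3]{FJ} established a dichotomy. If $\F$ is a polyhedron and $\ell$ is piecewise linear in $f$ and continuous in $z$, then the game is trivial or $R_T=\Omega(\sqrt T)$. Curved sets, by contrast, allow $O(\log T)$. The dichotomy holds for \emph{every} $\Z$, and so it covers paths, spanning trees and matchings with arbitrary sets of cost vectors. It does not say how large the constant is, or at what horizon a polyhedron becomes harder than a curved set.

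To ask this question we need a unit of regret. The one-round value
\[
R_1=\min_{f\in\F}\sup_{z\in\Z}\big[\ell(z,f)-\min_{g\in\F}\ell(z,g)\big]
\]
is the natural choice: it scales with the losses and measures by how much the definition of triviality fails. For the linear loss $\ell(z,f)=z^\tr f$, define
\[
V_T(\F)=\inf\big\{R_T/R_1 \;:\; \Z\subset\mathbb R^d \text{ is compact and } (\ell,\Z,\F) \text{ is not trivial}\big\}.
\]
The inequality $R_T\ge V_T(\F)R_1$ is then the strongest form of the dichotomy, in this unit, that is uniform in $\Z$.

\paragraph{Contributions.}
Let $\F_n$ be the convex hull of the corner-to-corner paths in the directed $n\times n$ grid. Our main result (Theorem~\ref{thm:main}) is that there are absolute constants $c,C>0$ such that, for all large $n$ and all $T\ge1$,
\begin{equation}\label{eq:main}
c\Big(1+\ln T+\frac{\sqrt T}{n^{C\ln n}}\Big)\;\le\; V_T(\F_n)\;\le\; C\Big(1+\ln T+\frac{\sqrt T}{n^{c\ln n}}\Big).
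\end{equation}
Thus the dichotomy can be made uniform in $\Z$, but not with an inverse polynomial constant. There are three parts.
\begin{enumerate}
\item Every game satisfies $R_T\ge R_1(\frac12\ln T-O(\ln\ln T))$, where the implied constant is absolute. The factor $\frac12$ cannot be increased (Theorems~\ref{thm:log} and~\ref{thm:half}).
\item Every non-trivial polyhedral game satisfies $R_T\ge R_1\sqrt{T/8}\,/(\sigma\lceil\log_2(d+1)\rceil)$, where $\sigma$ counts the breakpoints of a parametric optimization problem (Theorem~\ref{thm:sqrt}).
\item On the grid there are two cost vectors with entries in $[0,1]$ for which $R_1\ge1/4$ and $R_T=\Theta(1+\ln T+\sqrt T/N)$, with $N=n^{\Omega(\log n)}$ and absolute implied constants (Lemma~\ref{lem:parabolic} and Theorem~\ref{thm:grid}).
\end{enumerate}

\subsection{Applications}
The following settings are among those that motivated \cite{FJ}.

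\paragraph{Experts and spanning trees}
With $d$ experts, $V_T=\Omega(\sqrt T/(d\log d))$, which is tight up to the factor $\log d$ for large $T$. For the spanning trees of a graph $(V,E)$, we get $V_T=\Omega\big(\sqrt T/(|E||V|^{1/3}\log|E|)\big)$. In both cases the square-root term overtakes the logarithm after polynomially many rounds.

\paragraph{Paths and matchings}
For paths in an acyclic graph with $v$ vertices, the square-root term takes over after at most $v^{O(\log v)}$ rounds. Grids can require $v^{\Omega(\log v)}$ rounds, and so can perfect matchings in the complete bipartite graph $K_{v,v}$.

\paragraph{General polyhedra}
On a polytope given by $O(d)$ inequalities with small integer coefficients, $R_T/R_1$ can be $O(\log T)$ for $2^{\Omega(d)}$ rounds.

\paragraph{Repeated zero-sum Stackelberg games}
When the follower picks a path in the grid, the regret can be logarithmic for $n^{\Omega(\log n)}$ rounds even if the leader has only two pure strategies.

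\subsection{Related work}
The closest work is \cite{FJ}, whose lower bound uses an i.i.d.\ opponent that makes two decisions tie. We use the same opponent for the square-root term. Lower bounds with explicit dependence on a combinatorial set are known when the opponent has many moves: a cube in \cite{KWK,ABL}, and all vectors with $\max_f|z^\tr f|\le1$ in \cite{Fan}. They do not apply to an arbitrary $\Z$. Li et al.\ \cite{Li} relate regret for piecewise linear losses to a different quantity, the number of switches between polyhedral regions.

Logarithmic lower bounds are known for the square loss \cite{AABR}, for linear losses on a ball \cite{FJ}, and for ellipses \cite{Huang,TI}. Opponents drawn from a Beta or Dirichlet prior, as in \cite{Huang}, are a standard tool. Theorem~\ref{thm:log} analyzes such an opponent with no curvature or smoothness assumption and no dependence on the dimension.

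Our construction belongs to the study of parametric shortest paths. Gusfield \cite{Gus} bounded the number of breakpoints by $v^{O(\log v)}$, and Carstensen \cite{Car} gave a matching example. Mulmuley and Shah \cite{MS} obtained one with $O(\log^3v)$-bit costs, and Gajjar and Radhakrishnan \cite{GR} made it planar. We take from these papers the idea of a recursion that chains three smaller graphs with linking gadgets. Their theorems do not suffice here, because one breakpoint with a large change of slope already forces large regret (Lemma~\ref{lem:kink}). We need all the changes of slope to be small, and we make them equal and evenly spaced. Proofs appear in the Appendix.

\paragraph{Notations}
We write $\delta_z$ for the point mass at $z$, and $\dist(x,\ZZ/N)$ for the distance from $x$ to the nearest multiple of $1/N$. For a finitely supported distribution $p$ on $\Z$, let
\[
H(p)=\min_{f\in\F}\E_{Z\sim p}\big[\ell(Z,f)-\min_{g\in\F}\ell(Z,g)\big].
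\]
The function $H$ is concave, $0\le H\le R_1$, and $H(\delta_z)=0$. If $\Z$ is finite, the minimax theorem gives $\max_pH(p)=R_1$.

\section{Lower bounds}

We start from the dual expression for the value. Subtracting $\min_g\ell(z,g)$ from the loss does not change the regret, so it can be written in terms of $H$.

\begin{theorem}[From \cite{AABR}]\label{thm:dual}
If $\Z$ is finite, then
\[
R_T=\sup\;\E\Big[\sum_{t=1}^TH(\pi_t)-T\,H(\hat p_T)\Big].
\]
The supremum is over random sequences $Z_1,\dots,Z_T$ in $\Z$. Here $\pi_t$ is the law of $Z_t$ given $Z_1,\dots,Z_{t-1}$, and $\hat p_T=\frac1T\sum_t\delta_{Z_t}$.
\end{theorem}

The next lemma, a quantitative form of \cite[Lemma 4]{FJ}, reduces our lower bounds to finite $\Z$.

\begin{lemma}\label{lem:helly}
For every $r<R_1$, the opponent can be restricted to at most $d+1$ moves so that the one-round value still exceeds $r$. If $\Z$ is finite, $R_T$ is non-decreasing in $T$. In every game, $R_T\ge R_1$.
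\end{lemma}

Our first bound uses nothing about the game beyond $R_1$.

\begin{theorem}\label{thm:log}
There is an absolute constant $C$ such that, for every game and every $T\ge3$,
\[
R_T\ge R_1\big(\tfrac12\ln T-C\ln\ln T\big).
\]
\end{theorem}

The opponent samples $k$ moves from a maximizer of $H$, gives them uniformly random weights, and then plays i.i.d.\ from the resulting distribution. Let $u_k$ be the expected value of $H$ at that distribution. A birthday argument shows that the regret is at least about $\binom k2(u_k-u_{k-1})\ln T$. The sequence $u_k$ goes from $0$ to $R_1$, and $\sum_{k\ge2}\binom k2^{-1}=2$. Hence some $k$ gives about $\frac12R_1\ln T$.

We turn to the square-root term. For finitely supported $p$ and $q$, put $h_{p,q}(\lambda)=H((1-\lambda)p+\lambda q)$.

\begin{lemma}[Adapted from \cite{AABR,FJ}]\label{lem:kink}
If the slope of $h_{p,q}$ drops by $\Delta$ at $\mu\in(0,1)$, then $R_T\ge\Delta\,\mu(1-\mu)\sqrt{T/8}$ for all $T\ge1$.
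\end{lemma}

\begin{definition}
The parametric complexity $\sigma$ of a game is the supremum of the number of breakpoints of $h_{p,q}$ in $(0,1)$, over pairs $p,q$ supported on a common set of at most $d+1$ moves. We set $\sigma=\infty$ if one of these functions is not piecewise linear.
\end{definition}

\begin{theorem}\label{thm:sqrt}
For every non-trivial game and every $T\ge1$,
\[
R_T\ge\frac{R_1\sqrt{T/8}}{\sigma\,\lceil\log_2(d+1)\rceil}.
\]
\end{theorem}

Known bounds on $\sigma$ do not depend on $\Z$, so Theorem~\ref{thm:sqrt} is uniform over opponents.

\begin{lemma}[From \cite{Dey,Gus} for trees and paths]\label{lem:sigma}
For linear losses:
\begin{enumerate}
\item $\sigma\le d-1$ with $d$ experts;
\item $\sigma=O(|E||V|^{1/3})$ for the spanning trees of a graph $(V,E)$;
\item $\sigma\le(2v)^{\lceil\log_2v\rceil}$ for source--sink paths in a simple acyclic digraph with $v$ vertices.
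\end{enumerate}
If $\F$ is given by $M$ linear inequalities and each $\ell(z,\cdot)$ is a maximum of at most $M$ affine functions, then $\sigma\le((d+2)M)^{2d+1}$.
\end{lemma}

\section{Upper bounds}

We now build games that show the limits of these bounds. The first settles the constant in Theorem~\ref{thm:log}.

\begin{theorem}\label{thm:half}
For every $\varepsilon>0$ there is a game with linear losses and finitely many opponent moves such that $R_1\ge1-\varepsilon$ and $R_T\le\frac12\ln T+O_\varepsilon(1)$.
\end{theorem}

The example is suggested by population genetics. The series $\sum_k\binom k2^{-1}$ is the expected height of Kingman's coalescent \cite{King}. We choose $H$ close to $-\sum_j(1-p_j)\ln(1-p_j)$, which is proportional to the expected fixation time of the Wright--Fisher diffusion \cite{Lit}.

On polyhedra, we aim to reproduce prediction of a bit under the square loss with $N+1$ evenly spaced predictions.

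\begin{definition}\label{def:parabolic}
A game with two moves $z_0,z_1$ is $N$-parabolic if:
\begin{enumerate}
\item[(i)] for each $x\in\{0,\frac1N,\dots,1\}$, some $f_x\in\F$ has $\ell(z_0,f_x)=x^2$ and $\ell(z_1,f_x)=(1-x)^2$;
\item[(ii)] for each $\lambda\in[0,1]$,
\[
\min_{f\in\F}\big[(1-\lambda)\ell(z_0,f)+\lambda\ell(z_1,f)\big]=\lambda(1-\lambda)+\dist(\lambda,\ZZ/N)^2 .
\]
\end{enumerate}
\end{definition}

Since $(1-\lambda)x^2+\lambda(1-x)^2=\lambda(1-\lambda)+(x-\lambda)^2$, condition (ii) says that one of the $f_x$ is always optimal.

\begin{lemma}\label{lem:parabolic}
An $N$-parabolic game has $R_1\ge1/4$ and, for all $T\ge1$,
\[
\frac1{32}\Big(1+\ln T+\frac{\sqrt T}N\Big)\le R_T\le5\Big(1+\ln T+\frac{\sqrt T}N\Big).
\]
\end{lemma}

With $d$ experts we can take $N=d-1$, using one expert for each prediction. In a grid the paths share their arcs, so their costs cannot be chosen separately. Nevertheless, $N$ can be superpolynomial. The $n\times n$ grid has vertices $(i,j)\in\{0,\dots,n\}^2$, south arcs $(i,j)\to(i+1,j)$ and east arcs $(i,j)\to(i,j+1)$. Its source is $(0,0)$ and its sink is $(n,n)$.

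\begin{theorem}\label{thm:grid}
Let $L,n,N$ be positive integers with $n\ge3\cdot216^L$ and $N<24^L\,3^{L(L-1)/2}$. There are arc costs $z_0,z_1$ with entries in $[0,1]$ for which the linear game on $\F_n$ is $N$-parabolic. All entries are multiples of $1/(4^LN^2)$.
\end{theorem}

In the proof, each path has two additive coordinates $x$ and $y$, and we arrange that $y\ge x^2$ with equality at many integers $x$. The difficulty is the cross terms of a square, which couple distant parts of a path. We split $x=\xi_1+\xi_2+\xi_3$ among three smaller graphs and use
\[
3(\xi_1^2+\xi_2^2+\xi_3^2)-x^2=(\xi_1-\xi_2)^2+(\xi_2-\xi_3)^2+(\xi_1-\xi_3)^2 .
\]
The first two terms on the right involve adjacent pieces, and local gadgets cancel them. The third is kept as a penalty. It forces a cheap path to exit at the position where it entered, which is what the next level of the recursion needs.

Combining the two sections gives the main result.

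\begin{theorem}\label{thm:main}
There are absolute constants $c,C,n_0>0$ such that \eqref{eq:main} holds for all $n\ge n_0$ and $T\ge1$. For each such $n$, a single pair of cost vectors with entries in $[0,1]$ gives the upper bound for all $T$.
\end{theorem}

The construction transfers to matchings by the usual reduction. On general polyhedra, the sawtooth approximation of the square \cite{Yar}, a relative of the construction in \cite{BN}, gives an exponential $N$.

\begin{lemma}\label{lem:other}
For $n$ and $N$ as in Theorem~\ref{thm:grid}, there is an $N$-parabolic linear game on the perfect matchings of $K_{v,v}$, where $v=(n+1)^2-1$. For every $k\ge1$, there is a $2^k$-parabolic game with affine losses on a polytope in $\mathbb R^{k+1}$ given by $3k+2$ inequalities.
\end{lemma}

\paragraph{Situations where the follower picks the path}
Take $z_0,z_1$ from Theorem~\ref{thm:grid} with $N\ge2$. For $b\in\{0,1\}$ and $f\in[0,1]$, let
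\[
\ell(b,f)=\max_{x\in\F_n}\big[f+b-2bf-((1-f)z_0+fz_1)^\tr x\big]=(f-b)^2-\dist(f,\ZZ/N)^2 .
\]
This is a zero-sum Stackelberg loss in the sense of \cite{FJ}, and $R_1\ge\frac14-\frac1{4N^2}$. Playing the mean of the past bits has square-loss regret $O(1+\ln T)$ \cite{CBL}. Hence $R_T=O(1+\ln T)$ for all $T\le N^2$.

\paragraph{Remark about Theorem~\ref{thm:grid}}
After scaling, the costs are integers with $O(\log^2n)$ bits, compared with $O(\log^3n)$ in \cite{MS,GR}. No smaller order can give $n^{\Omega(\log n)}$ breakpoints, because integer costs in $[0,U]$ give integer slopes in $[-2nU,2nU]$. We have not tried to match the constants in the two exponents of \eqref{eq:main}. For matchings we do not determine the longest possible delay.

\section{Appendix: proofs}

We often use the following consequence of Theorem~\ref{thm:dual}. Fix finitely supported distributions $p_1,\dots,p_k$, and let $I_1,\dots,I_T$ be random indices in $\{1,\dots,k\}$. Then
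\begin{equation}\label{eq:mix}
R_T\ge\E\Big[\sum_{t=1}^TH\big(\E[p_{I_t}\mid I_1,\dots,I_{t-1}]\big)-T\,H\Big(\frac1T\sum_{t=1}^Tp_{I_t}\Big)\Big].
\end{equation}
To see this, restrict $\Z$ to the supports and draw $Z_t\sim p_{I_t}$, independently given the indices. Then $\pi_t$ is the conditional expectation of $\E[p_{I_t}\mid I_1,\dots,I_{t-1}]$ given $Z_1,\dots,Z_{t-1}$. Also, $\frac1T\sum_tp_{I_t}$ is the conditional expectation of $\hat p_T$ given the indices. Jensen's inequality applies to both terms.

\subsection{Proof of Lemma~\ref{lem:helly}}
The sets $\{f\in\F:\ell(z,f)-\min_g\ell(z,g)\le r\}$, for $z\in\Z$, are compact and convex and have no common point. By Helly's theorem, some $d+1$ or fewer of them have no common point. By compactness of $\F$, the corresponding moves have one-round value greater than $r$.

For finite $\Z$, extend any sequence in Theorem~\ref{thm:dual} by drawing $Z_{T+1}$ from $\hat p_T$. Then $\pi_{T+1}=\hat p_T$, and $\E H(\hat p_{T+1})\le\E H(\hat p_T)$ by concavity. So the objective does not decrease, and $R_{T+1}\ge R_T$. The last claim follows from the first two, since restricting the opponent cannot increase $R_T$.

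\subsection{Proof of Theorem~\ref{thm:log}}
By Lemma~\ref{lem:helly} we may assume that $\Z$ is finite. Put $s=\lceil\ln^2T\rceil$ and $K=s^3$. By enlarging $C$ we may assume that $T$ exceeds an absolute constant, so that $K^{10}\le T$.

\paragraph{Step 1: small regret makes $H$ continuous.}
We claim that if $2\le m\le T$ and $p,q$ are within total variation distance $1/m$, then
\begin{equation}\label{eq:cont}
H(p)\le H(q)+4R_T/\sqrt m .
\end{equation}
Write $p=(1-\frac1m)y+\frac1mp'$ and $q=(1-\frac1m)y+\frac1mq'$ for distributions $y,p',q'$. Apply \eqref{eq:mix} over $t=\lceil\sqrt m\rceil\le T$ rounds, choosing $p'$ with probability $1/m$ and $y$ otherwise, independently. With probability at least $1-t/m$, only $y$ is chosen. Thus $H(p)\le R_t/t+H(y)+tR_1/m$. Concavity gives $H(q)\ge H(y)-R_1/m$. Now \eqref{eq:cont} follows from $R_1\le R_t\le R_T$ and $t+1\le3\sqrt m$.

\paragraph{Step 2: choosing the number of moves.}
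Let $Y_1,Y_2,\dots$ be i.i.d.\ from a distribution $p$ with $H(p)=R_1$. For a finite probability vector $w$, define
\[
\psi(w)=\E\,H\Big(\sum_iw_i\delta_{Y_i}\Big).
\]
This function is concave, takes values in $[0,R_1]$, and is unchanged by permuting coordinates or appending zeros. Let $W^k$ be uniform on the probability simplex in $\mathbb R^k$, and put $u_k=\E\psi(W^k)$. Then $u_1=0$.

Theorem~\ref{thm:dual} with $s$ i.i.d.\ draws from $p$ gives $\psi(\frac1s,\dots,\frac1s)\ge R_1-R_T/s$. A probability vector with all entries at most $1/s$ is a convex combination of uniform vectors on $s$ coordinates. On such vectors $\psi$ is therefore at least $\psi(\frac1s,\dots,\frac1s)$. Moreover,
\[
\Pr\big(\max_iW^K_i>1/s\big)\le s^2\,\E\sum_i(W_i^K)^2=\frac{2s^2}{K+1}\le\frac2s .
\]
Hence
\begin{equation}\label{eq:uK}
u_K\ge R_1-3R_T/s .
\end{equation}
Since $u_K=\sum_{k=2}^K(u_k-u_{k-1})$ and $\sum_{k=2}^K\binom k2^{-1}\le2$, we can fix $k\in\{2,\dots,K\}$ with
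\begin{equation}\label{eq:k}
\tbinom k2(u_k-u_{k-1})\ge u_K/2 .
\end{equation}

\paragraph{Step 3: the opponent.}
For $m\ge k$, let $b_m$ be the average of $\psi(c/m)$ over all vectors $c$ of $k$ positive integers with sum $m$. Draw $I_1,\dots,I_T$ i.i.d.\ from $W^k$, independently of the $Y_i$. After $t$ draws, the count vector $n_t$ is uniform over the non-negative integer vectors with sum $t$. The posterior mean of $W^k$ is $(n_t+\mathbf 1)/(t+k)$. So $\psi$ of the posterior mean has expectation $b_{t+k}$, and $b_{t+k}\ge u_k$ by concavity. Concavity also gives $\E\psi(n_T/T)\le u_k$. Apply \eqref{eq:mix} with $p_i=\delta_{Y_i}$ and average over the $Y_i$:
\begin{equation}\label{eq:sum}
R_T\ge\sum_{m=k}^{T+k-1}(b_m-u_k)\ge\sum_{m=K^{10}}^T(b_m-u_k).
\end{equation}

\paragraph{Step 4: the birthday argument.}
Fix $m$ with $K^{10}\le m\le T$, and put $\beta=\binom k2/m$. Place independent uniform points $X_1,\dots,X_k$ on a circle of length one. Realize $W^k$ as the lengths of the arcs between consecutive points, listed from $X_1$. Realize $W^{k-1}$ in the same way from $X_1,\dots,X_{k-1}$. Cut the circle into $m$ equal cells. Let $A$ be the event that the $k$ points occupy distinct cells, so that
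\[
\Pr(A)=\prod_{i<k}(1-i/m)\le e^{-\beta}\le1-\beta+\beta^2/2 .
\]
On $A$, the conditional mean of $W^k$ given the cells is the vector of arc lengths between the midpoints of the occupied cells. This vector is uniform over the vectors $c/m$ of Step 3. By concavity, $\E[\psi(W^k)\mid A]\le b_m$.

Next, condition on $X_k$ falling in the cell of $X_{k-1}$. This event has probability $1/m$ and is independent of $X_1,\dots,X_{k-1}$. The point $X_k$ then splits an arc of $W^{k-1}$ into two, one of which has length at most $1/m$. By \eqref{eq:cont} and the symmetry of $\psi$, we have $\psi(W^k)\le\psi(W^{k-1})+4R_T/\sqrt m$. Since $\psi\ge0$, a union bound over the $\binom k2$ pairs gives
\[
u_k\le(1-\beta+\beta^2/2)\,b_m+\beta\big(u_{k-1}+4R_T/\sqrt m\big).
\]
Use $u_k\le b_m\le R_T$, then \eqref{eq:k} and $\beta\le K^2/(2m)$:
\[
b_m-u_k\ge\beta(u_k-u_{k-1})-\frac{4\beta R_T}{\sqrt m}-\frac{\beta^2R_T}2\ge\frac{u_K}{2m}-\frac{K^4R_T}{m^{3/2}} .
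\]

\paragraph{Step 5: summation.}
We have $\sum_{m\ge K^{10}}m^{-3/2}\le3K^{-5}$. So \eqref{eq:sum} and \eqref{eq:uK} yield
\[
R_T\ge\frac{u_K}2\ln\frac T{K^{10}}-\frac{3R_T}K\ge\frac{R_1}2(\ln T-30\ln s)-R_T\Big(\frac{3\ln T}{2s}+\frac3{s^3}\Big).
\]
The last bracket is at most $2/\ln T$ for large $T$. Therefore $R_T\ge R_1(\frac12\ln T-15\ln s-1)$, which proves the theorem.

\subsection{Proof of Lemma~\ref{lem:kink}}
Write $h=h_{p,q}$, and let $g$ be the average of its two one-sided slopes at $\mu$. Concavity gives
\[
h(\lambda)\le h(\mu)+g(\lambda-\mu)-\tfrac\Delta2|\lambda-\mu| .
\]
In \eqref{eq:mix}, choose $q$ with probability $\mu$ and $p$ otherwise, independently. If $S$ counts the choices of $q$, then $R_T\ge\frac\Delta2\E|S-T\mu|$.

Let $S'$ be an independent copy of $S$. Then $S-S'$ is distributed as $\sum_t\epsilon_t\eta_t$, where the $\epsilon_t$ are uniform signs, the $\eta_t$ are Bernoulli with mean $2\mu(1-\mu)$, and all are independent. Jensen's inequality in the $\eta_t$ and Khintchine's inequality $\E|\sum_t\epsilon_t|\ge\sqrt{T/2}$ give
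\[
\E|S-T\mu|\ge\tfrac12\E|S-S'|\ge\mu(1-\mu)\sqrt{T/2}.
\]

\subsection{Proof of Theorem~\ref{thm:sqrt}}
Assume $\sigma<\infty$, and put $\gamma=\sigma R_T\sqrt{8/T}$. Let $p,q$ be supported on a common set of at most $d+1$ moves. If $h=h_{p,q}$ has breakpoints $\mu_i$ with slope drops $\Delta_i$, then
\[
h(\lambda)-(1-\lambda)h(0)-\lambda h(1)=\sum_i\Delta_i\min\{\lambda(1-\mu_i),\mu_i(1-\lambda)\}\le\sum_i\Delta_i\mu_i(1-\mu_i)\le\gamma ,
\]
where the last step is Lemma~\ref{lem:kink}. A distribution on at most $2^j$ points is a mixture of two distributions, each on at most $2^{j-1}$ of those points. Starting from $H(\delta_z)=0$, induction gives $H(p)\le\gamma\lceil\log_2(d+1)\rceil$ for every $p$ with at most $d+1$ atoms. By Lemma~\ref{lem:helly}, the same bound holds for $R_1$.

\subsection{Proof of Lemma~\ref{lem:sigma}}
For linear losses, $h_{p,q}(\lambda)$ differs by an affine function from $\min_f((1-\lambda)\E_pZ+\lambda\E_qZ)^\tr f$. For experts this is a minimum of $d$ affine functions. For trees it is the weight of a minimum spanning tree whose edge weights are affine in $\lambda$, which has $O(|E||V|^{1/3})$ breakpoints \cite{Dey}.

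For paths we recall Gusfield's argument. Suppose that each shortest-path cost using at most $2^j$ arcs is a minimum of at most $a_j$ affine functions, with $a_0=1$. A sum of two such costs has at most $2a_j$ pieces. Minimizing over the middle vertex shows that we can take $a_{j+1}=2va_j$.

For the last claim, fix moves $z_1,\dots,z_{d+1}$. The minimum expected loss is attained at a vertex of $\{(f,r):f\in\F,\ r_i\ge\ell(z_i,f)\ \forall i\}$. This polyhedron lies in $\mathbb R^{2d+1}$ and is given by at most $(d+2)M$ inequalities, so it has at most $((d+2)M)^{2d+1}$ vertices.

\subsection{Proof of Theorem~\ref{thm:half}}
Fix $k\ge2$. For probability vectors $q,w\in\mathbb R^k$, define
\[
g(i,q)=-\sum_{j\ne i}\ln(1-q_j),\qquad G(w)=-\sum_j(1-w_j)\ln(1-w_j).
\]
We have $\sum_iw_ig(i,q)=-\sum_j(1-w_j)\ln(1-q_j)$. The vectors $\mathbf 1-w$ and $\mathbf 1-q$ both have sum $k-1$. By Gibbs' inequality, the minimum over $q$ is $G(w)$, attained at $q=w$.

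Consider any sequence $i_1,\dots,i_T$. After $t$ rounds, let $m_j$ count the rounds whose symbol was not $j$. In analogy with \cite{KT}, predict in round $t+1$ the vector $q^{t+1}$ given by
\[
1-q_j^{t+1}=\frac{m_j+1/2}{t+a},\qquad a=\frac k{2(k-1)} .
\]
This is a probability vector, because $\sum_jm_j=(k-1)t$, $m_j\le t$ and $a\ge1/2$. With $m_j$ now denoting the final counts,
\[
\sum_{t=1}^Tg(i_t,q^t)=(k-1)\ln\frac{\Gamma(T+a)}{\Gamma(a)}-\sum_j\ln\frac{\Gamma(m_j+1/2)}{\Gamma(1/2)} .
\]
By Stirling's formula, $\ln\Gamma(m+\frac12)=m\ln m-m+O(1)$ uniformly in $m\ge0$, and $\ln\Gamma(T+a)=T\ln T-T+(a-\frac12)\ln T+O(1)$. Since $(k-1)(a-\frac12)=\frac12$, we obtain
\begin{equation}\label{eq:KT}
\sum_{t=1}^Tg(i_t,q^t)=T\,G(\hat w)+\tfrac12\ln T+O(k),
\end{equation}
where $\hat w$ is the empirical distribution of the sequence.

To obtain bounded losses, fix $\eta\in(0,1)$ and let $w^z=(1-\eta)e_z+\frac\eta k\mathbf 1$ for $z\in\Z=\{1,\dots,k\}$. Set $\F=\conv\{w^z\}$ and $\ell(z,q)=\sum_iw^z_ig(i,q)$. The minimum expected loss under $p$ is $G(\E_pw^Z)$. Given any random sequence $Z_1,\dots,Z_T$, draw $i_t\sim w^{Z_t}$ independently. Conditionally on $Z_1,\dots,Z_{t-1}$, the symbol $i_t$ is independent of $q^t$, so
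\[
\E\,g(i_t,q^t)\ge\E\,G\big(\E[w^{Z_t}\mid Z_1,\dots,Z_{t-1}]\big).
\]
Concavity gives $\E G(\hat w)\le\E G(\frac1T\sum_tw^{Z_t})$. By \eqref{eq:KT} and Theorem~\ref{thm:dual}, $R_T\le\frac12\ln T+O(k)$.

Also $R_1\ge G(\mathbf 1/k)-G(w^1)$. As $\eta\to0$ this tends to $(k-1)\ln\frac k{k-1}$, which tends to $1$ as $k\to\infty$.

Finally, replace $\F$ by the compact convex set $\{v\in\mathbb R^k:\exists q\in\F\ \forall z,\ \ell(z,q)\le v_z\le\max\ell\}$, and let the opponent play the unit vectors. This linear game has the same function $H$, and hence the same values.

\subsection{Proof of Lemma~\ref{lem:parabolic}}

\paragraph{Lower bound.}
Here $h(\lambda)=H((1-\lambda)\delta_{z_0}+\lambda\delta_{z_1})=\lambda(1-\lambda)+\dist(\lambda,\ZZ/N)^2$. Thus $R_T\ge R_1\ge h(1/2)\ge1/4$. The slope of $h$ drops by $2/N$ at each point $(j+\frac12)/N$, and one of these points lies in $[\frac14,\frac34]$. Lemma~\ref{lem:kink} gives $R_T\ge\sqrt T/(8N)$.

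Now draw $\theta$ uniformly from $[0,1]$, and play $z_1$ with probability $\theta$ in each round. The number $S_t$ of such moves in $t$ rounds is uniform on $\{0,\dots,t\}$, and the posterior mean of $\theta$ is $(S_t+1)/(t+2)$. The function $\lambda(1-\lambda)$ has mean $\frac16+\frac1{6(t+2)}$ at this posterior mean, and mean $\frac16-\frac1{6T}$ at $S_T/T$. By Theorem~\ref{thm:dual},
\[
R_T\ge\frac{\ln T}6-\frac T{4N^2}.
\]
Monotonicity and $R_T\ge1/4$ then give $\ln\min\{T,N^2\}\le12R_T$. Since $\ln T\le\ln\min\{T,N^2\}+\sqrt T/N$, we get $1+\ln T+\sqrt T/N\le(4+20+8)R_T$.

\paragraph{Upper bound.}
We use a version of Follow-the-Perturbed-Leader \cite{KV}. Let the opponent play $z_{b_t}$, and put $S_t=b_1+\dots+b_t$. Let $\rho$ round a real number to the nearest multiple of $1/N$, with ties rounded up. For $\xi$ uniform on $[-1,1]$, set
\[
x_t=\rho\Big(\frac{S_{t-1}+\sqrt t\,\xi}t\Big),\qquad x_t^+=\rho\Big(\frac{S_t+\sqrt t\,\xi}t\Big).
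\]
The player clips $x_t$ to $[0,1]$ and plays the average over $\xi$ of the corresponding decision $f_x$. By convexity, the loss is at most $\E(x_t-b_t)^2$.

Let $\Psi_t(\xi)=\min_{x\in\ZZ/N}\big[\sum_{\tau\le t}(x-b_\tau)^2-2\sqrt t\,\xi x\big]$, so that $\Psi_0=0$. For $t\ge1$ the minimum is attained at $x_t^+$, and hence
\[
\Psi_t\ge\Psi_{t-1}+(x_t^+-b_t)^2-2(\sqrt t-\sqrt{t-1})\,\xi x_t^+ .
\]
Concavity gives $\E\Psi_T(\xi)\le\Psi_T(0)$. By (ii), $\Psi_T(0)$ is the loss of the best fixed decision. Rounding moves a point by at most $1/(2N)$, so $\E[\xi x_t^+]\le\frac1{3\sqrt t}+\frac1{4N}$. Summing over $t$,
\begin{equation}\label{eq:btl}
\sum_t\E(x_t^+-b_t)^2-\Psi_T(0)\le\frac23(1+\ln T)+\frac{\sqrt T}{2N}.
\end{equation}

If $b_t=0$, then $x_t=x_t^+$. If $b_t=1$, then $-1\le x_t\le x_t^+$, so $(x_t-1)^2-(x_t^+-1)^2\le4(x_t^+-x_t)$. In that case, with $u=S_{t-1}/t$ and $\delta=1/\sqrt t$,
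\[
\E[x_t^+-x_t]=\frac1{2\delta}\int_0^{1/t}\big[\rho(u+\delta+v)-\rho(u-\delta+v)\big]\,dv\le\frac1t+\frac1{2N\sqrt t}.
\]
These terms add at most $4(1+\ln T)+4\sqrt T/N$ to \eqref{eq:btl}.

\subsection{Proof of Theorem~\ref{thm:grid}}
A \emph{block} is a finite subgraph of the infinite directed grid in which each arc $e$ has a label $(x_e,y_e)\in\mathbb R^2$. The vertices in its leftmost column are its \emph{inputs}, and those in its rightmost column are its \emph{outputs}. We require the inputs to lie in consecutive rows with no arcs between them, and likewise the outputs. Both are numbered from the top, starting at $0$. The \emph{size} of a block is the height plus the width of its bounding rectangle.

Two blocks are \emph{chained} by translating the second so that its inputs coincide with the outputs of the first. Size is subadditive under chaining. For a path $P$, let $x(P)$ and $y(P)$ be the sums of its labels. Its \emph{defect} is
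\[
D(P)=y(P)-x(P)^2 .
\]

\paragraph{Step 1: links.}
\emph{Let $\alpha_0\le\dots\le\alpha_{A-1}$ and $\beta_0\le\dots\le\beta_{B-1}$. There is a block $\mathrm{Link}(\alpha,\beta)$ of size $A+2B$, with $A$ inputs, $B$ outputs and all $x_e=0$, in which the least value of $y$ on a path from input $a$ to output $b$ is $-(\alpha_a+\beta_b)^2$.}

Take the full grid on rows $0,\dots,A-1$ and columns $0,\dots,B-1$. Its south arcs have $y_e=0$. The east arc $(i,j)\to(i,j+1)$ has $y_e=2\alpha_i(\beta_{B-1-j}-\beta_{B-2-j})$. Input $a$ is the vertex $(a,-1)$, joined to $(a,0)$ by an arc with $y_e=-\alpha_a^2-2\alpha_a\beta_{B-1}$. Output $b$ is the vertex $(A+b,B)$. It is reached by a wire that runs south from $(A-1,B-1-b)$ to row $A+b$, and then east. These wires are disjoint. The last arc of wire $b$ has $y_e=-\beta_b^2$, and its other arcs have $y_e=0$.

A path from input $a$ to output $b$ crosses from column $0$ to column $B-1-b$ using rows $i\ge a$. Since both sequences are non-decreasing, it is cheapest to cross in row $a$, at cost $2\alpha_a(\beta_{B-1}-\beta_b)$. The total is $-(\alpha_a+\beta_b)^2$.

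\paragraph{Step 2: the recursion.}
For $0\le k\le L$, put $w_k=3^{L-k}$. Define
\[
C_0=\{0\},\quad C_k=24w_k\,C_{k-1}+\{0,\dots,w_k-1\},\qquad S_0=3^L,\quad S_k=3S_{k-1}+12w_k .
\]
\emph{For every $1\le A\le w_k$ and every shift vector $s\in[-\frac12,\frac12]^A$, there is a block $\mathcal B_k(s)$ of size at most $S_k$, with $A$ inputs and $A$ outputs, such that:}
\begin{enumerate}
\item[(B1)] \emph{For every $a$ and every $c\in C_k$, some path from input $a$ to output $a$ has $x=c+s_a$ and $D=0$.}
\item[(B2)] \emph{Every path from an input $a$ to an output $a'$ has $D\ge0$. If $D<\frac14$, then $a'=a$ and $x\in s_a+\ZZ$.}
\item[(B3)] \emph{If $Q$ is a positive integer and $Qs$ is integral, then all $2^kQx_e$ and $4^kQ^2y_e$ are integers.}
\end{enumerate}

For $k=0$, take $A$ east arcs in consecutive rows, with labels $(s_a,s_a^2)$.

For $k\ge1$, write $w=w_k$ and $\nu=8w$. Let
\[
\alpha_a=a-s_a/2\quad(0\le a<A),\qquad\beta_b=b\quad(0\le b<3w).
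\]
Then
\begin{equation}\label{eq:gaps}
\alpha_{a+1}-\alpha_a\ge\tfrac12,\qquad|\alpha_a+b|\le\nu/2-1 .
\end{equation}
The vectors $-\alpha/\nu$ and $\beta/\nu$ have at most $3w=w_{k-1}$ entries, all in $[-\frac12,\frac12]$. So we may form the chain
\[
\mathcal B_{k-1}(-\alpha/\nu),\quad\mathrm{Link}(\alpha,\beta),\quad\mathcal B_{k-1}(\beta/\nu),\quad\mathrm{Link}(\beta,\alpha),\quad\mathcal B_{k-1}(-\alpha/\nu).
\]
In the three recursive blocks, replace each label $(x_e,y_e)$ by $(\nu x_e,3\nu^2y_e)$. The result is $\mathcal B_k(s)$. The two links have total size $3A+9w\le12w$, so its size is at most $S_k$.

Consider a path $P$ from an input to an output. Let $P_1,P_2,P_3$ be its parts in the recursive blocks. Using the labels before rescaling, put $D_i=D(P_i)$ and $\xi_i=\nu x(P_i)$. Let $\Lambda_1,\Lambda_2$ be the values of $y$ on its parts in the two links. Then
\[
x(P)=\xi_1+\xi_2+\xi_3,\qquad y(P)=3\sum_i(\xi_i^2+\nu^2D_i)+\Lambda_1+\Lambda_2 ,
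\]
and therefore
\begin{equation}\label{eq:defect}
D(P)=3\nu^2\sum_iD_i+\big[(\xi_2-\xi_1)^2+\Lambda_1\big]+\big[(\xi_2-\xi_3)^2+\Lambda_2\big]+(\xi_1-\xi_3)^2 .
\end{equation}

\emph{Proof of (B2).} By induction, $D_i\ge0$. By Step 1 and \eqref{eq:gaps}, $\Lambda_1,\Lambda_2\ge-\nu^2/4$. If some $D_i\ge\frac14$, then $D(P)\ge\frac34\nu^2-\frac12\nu^2\ge\frac14$.

Otherwise, each $P_i$ has the same input and output number. Call these numbers $a$, $b$ and $a'$. For some integers $j_1,j_2,j_3$,
\[
\xi_1=\nu j_1-\alpha_a,\qquad\xi_2=\nu j_2+b,\qquad\xi_3=\nu j_3-\alpha_{a'} .
\]
The first bracket in \eqref{eq:defect} is at least
\[
\big(\nu(j_2-j_1)+\alpha_a+b\big)^2-(\alpha_a+b)^2 .
\]
This is $0$ if $j_1=j_2$. If $j_1\ne j_2$, it is at least $(\nu/2+1)^2-(\nu/2-1)^2=2\nu$, by \eqref{eq:gaps}. The same holds for the second bracket with $j_3$ and $a'$. Hence $D(P)\ge0$.

If $D(P)<\frac14$, then $j_1=j_2=j_3=:j$. The last term of \eqref{eq:defect} is then $(\alpha_a-\alpha_{a'})^2$, so $a=a'$ by \eqref{eq:gaps}. Finally,
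\begin{equation}\label{eq:x}
x(P)=3\nu j+b-2\alpha_a=24wj+(b-2a)+s_a\in s_a+\ZZ .
\end{equation}

\emph{Proof of (B1).} Write $c=24wj+r$ with $j\in C_{k-1}$ and $0\le r<w$. Take $b=2a+r$, which is less than $3w$. In the recursive blocks, use the paths given by (B1) for $j$, at positions $a$, $b$ and $a$. In the links, use cheapest paths. Every term of \eqref{eq:defect} vanishes, and \eqref{eq:x} gives $x(P)=c+s_a$.

\emph{Proof of (B3).} The recursive shifts are multiples of $1/(2\nu Q)$. By induction, the labels before rescaling are multiples of $1/(2^k\nu Q)$ and of its square, respectively. Rescaling removes the factors $\nu$. The link labels are multiples of $1/(4Q^2)$.

\paragraph{Step 3: filling in the missing integers.}
The block $\mathcal B_L(0)$ has one input and one output. Its size is at most
\[
S_L=9^L+12\sum_{k=1}^L9^{L-k}\le\tfrac52\,9^L .
\]
Define $O_0=\{0\}$ and $O_k=24w_k\,O_{k-1}+w_k\{0,\dots,23\}$. By induction, $C_k+O_k$ consists of all integers from $0$ to $\prod_{i=1}^k(24w_i)-1$. Thus $|O_L|=24^L$ and $C_L+O_L\supseteq\{0,\dots,N\}$.

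For each $o\in O_L$, take a copy of $\mathcal B_L(0)$ with $y_e$ replaced by $y_e+2ox_e$. Place the copies in disjoint bands of rows of the $n\times n$ grid, with their inputs in column $1$. They fit, since $24^LS_L\le n$ and $S_L+2\le n$. Join column $0$ to the input of copy $o$ by an \emph{entry arc} with label $(o,o^2)$. Add all of column $0$, all of column $n$, and an eastward path from each output to column $n$, all with labels $(0,0)$. Delete the vertices that cannot be reached from the source, and call the resulting subgraph $\mathcal G$.

Each source--sink path of $\mathcal G$ crosses exactly one copy. The change of labels and the entry arc replace its coordinates $(x,y)$ by $(x+o,\,y+2ox+o^2)$, which preserves the defect. Consequently:
\begin{itemize}
\item every $j\in\{0,\dots,N\}$ equals $x(P)$ for some source--sink path with $D(P)=0$;
\item every source--sink path has $D(P)\ge0$, and has $D(P)\ge\frac14$ unless $x(P)\in\ZZ$.
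\end{itemize}

\paragraph{Step 4: costs in $[0,1]$.}
On $\mathcal G$, put
\[
c_0(e)=\frac{y_e}{N^2},\qquad c_1(e)=\frac{y_e-2Nx_e}{N^2}+\mathbf 1\{e\text{ is an entry arc}\}.
\]
For a source--sink path $P$ of $\mathcal G$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:cost}
(1-\lambda)c_0(P)+\lambda c_1(P)=\lambda(1-\lambda)+\frac{(x(P)-\lambda N)^2+D(P)}{N^2}\ge\lambda(1-\lambda)+\dist(\lambda,\ZZ/N)^2 .
\end{equation}
The inequality follows from Step 3 and $\dist(\lambda N,\ZZ)^2\le\frac14$. The path with $x=j$ and $D=0$ has costs $(j/N)^2$ and $(1-j/N)^2$.

Let $\phi_i(v)$ be the least $c_i$-cost of a path from the source to $v$. It vanishes at the source and at the sink. So the reduced costs $c_i(uv)+\phi_i(u)-\phi_i(v)$, which are non-negative, give every source--sink path its original cost. Let $z_i$ be the minimum of $1$ and the reduced cost on the arcs of $\mathcal G$, and let $z_0=z_1=1$ on all other arcs. By (B3) with $Q=1$, these numbers are multiples of $1/(4^LN^2)$.

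The paths with $x\in\{0,\dots,N\}$ and $D=0$ have both total costs at most $1$, so truncation does not affect them. This proves (i) in Definition~\ref{def:parabolic}.

For (ii), consider any source--sink path of the grid. If its $z_0$-cost is at least $1$, it is no better than the path with costs $(1,0)$. If its $z_1$-cost is at least $1$, it is no better than the path with costs $(0,1)$. Otherwise it lies in $\mathcal G$ and uses no truncated arc, so \eqref{eq:cost} applies.

\subsection{Proof of Theorem~\ref{thm:main}}
Lemma~\ref{lem:helly} and Theorem~\ref{thm:log} give $V_T(\F_n)=\Omega(1+\ln T)$ with an absolute constant. Theorem~\ref{thm:sqrt} and Lemma~\ref{lem:sigma}, with $v=(n+1)^2$ and $d=2n(n+1)$, give $V_T(\F_n)\ge\sqrt T/n^{C\ln n}$. Averaging the two proves the lower bound.

For the upper bound, take $L=\lfloor\log_{216}(n/3)\rfloor$ and $N=24^L3^{L(L-1)/2}-1$. Then $N\ge n^{c\ln n}$ for large $n$. By Lemma~\ref{lem:parabolic}, the game of Theorem~\ref{thm:grid} has $R_T/R_1\le20(1+\ln T+\sqrt T/N)$ for all $T$.

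\subsection{Proof of Lemma~\ref{lem:other}}
For matchings, put the grid vertices other than the sink on the left, and those other than the source on the right. A pair $(u,u')$ gets the costs of Theorem~\ref{thm:grid} if it is an arc, costs $(0,0)$ if $u=u'$, and costs $(1,1)$ otherwise. Since the grid is acyclic, the perfect matchings that avoid the third kind of pair correspond exactly to source--sink paths, with the same costs. Every other perfect matching costs at least $1$ under both moves. So the game is $N$-parabolic.

For the second claim, let $\tau(x)=2\min\{x,1-x\}$ and
\[
\F=\{g\in\mathbb R^{k+1}:0\le g_0\le1,\ \ 0\le g_i\le\tau(g_{i-1})\text{ for }1\le i\le k\}.
\]
Put $U(g)=\sum_{i=1}^k4^{-i}g_i$, $\ell(z_0,g)=g_0-U(g)$ and $\ell(z_1,g)=1-g_0-U(g)$.

Let $\varphi_k$ interpolate $x(1-x)$ linearly between consecutive multiples of $2^{-k}$. Then $\varphi_0=0$ and $\varphi_k(x)=\frac14[\tau(x)+\varphi_{k-1}(\tau(x))]$, because both sides agree at these multiples and are affine between them. The map $y\mapsto y+\varphi_{k-1}(y)$ is non-decreasing on $[0,1]$, since it interpolates $2y-y^2$. By induction, the maximum of $U(g)$ given $g_0=x$ is $\varphi_k(x)$. The corresponding pair of losses is the linear interpolation of $(x^2,(1-x)^2)$ between multiples of $2^{-k}$. Both conditions of Definition~\ref{def:parabolic} follow.

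\end{document}
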